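# GAP FUNCTION DESCENT FOR NONSMOOTH EQUILIBRIUM PROBLEMS CAN FOLLOW ANY COMPACT SMOOTH FLOW WITHOUT REST POINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how gap function descent with exact linesearch can behave when the bifunction is strictly convex in the second variable and strictly D-monotone, but not $\mathcal C^1$. Given a smooth flow on a compact forward invariant set without rest points, we construct such a problem, in a higher dimension, in which every orbit is asymptotically followed by a run of the method. The bifunction is the maximum of two smooth ones and the solution is unique. In particular, a convergence claim of Castellani and Pappalardo fails. We then show that a compact invariant set of a smooth flow is conjugate to the cluster set of a failing run of this kind, with pieces of any prescribed finite smoothness, exactly when it is chain transitive and has no rest points. In the final section we assume a concavity-type condition and fix a quadratic regularization. The limit dynamics in continuous time is then isometric for $\mathcal C^1$ bifunctions, while nonsmoothness on the diagonal allows all the above flows, up to a change of time.

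*Mathematics Subject Classification*: 90C33, 49M37, 37C10, 37B20.

*Key words and phrases*: Equilibrium problems, Gap functions, D-monotonicity, Exact linesearch, Chain transitivity.

## 1. Introduction

Let $C\subseteq\mathbb R^n$ be compact and convex, and consider the equilibrium problem

$$(EP)\qquad \text{find }\ \bar x\in C\ \text{ s.t. }\ f(\bar x,y)\ge 0,\qquad \forall y\in C.$$

As in [8], we take $f:\mathbb R^n\times\mathbb R^n\to\mathbb R$ in the class $\mathcal A$. This means that, for all $x,y\in C$, the function $f(\cdot,y)$ is directionally differentiable, $f(x,\cdot)$ is convex and $f(x,x)=0$. Writing $D_x$ and $D_y$ for the partial directional derivatives, put

$$\Delta f(x,y)=D_xf(x,y;y-x)-D_yf(x,y;x-y).$$

The bifunction is *D-monotone* if $\Delta f\ge0$ on $C\times C$, and *strictly D-monotone* if the inequality is strict for $x\neq y$.

The solutions of (*EP*) are the zeros in $C$ of the gap function $\varphi(x)=-\min_{y\in C}f(x,y)$; see [12]. If $f(x,\cdot)$ is strictly convex, the minimum is attained at a single point $y(x)$. We set $d(x)=y(x)-x$. A *run* of the descent method is a sequence

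$$x^{k+1}=x^k+t_kd(x^k),\qquad t_k\in\operatorname*{argmin}_{t\in[0,1]}\varphi\big(x^k+td(x^k)\big).\tag{1}$$

For strictly D-monotone bifunctions of class $\mathcal C^1$, the cluster points of a run are solutions [3, 8]. Castellani and Pappalardo [8, Section 2] claimed the same without differentiability. Later work compared the smooth monotonicity conditions [5] and treated locally Lipschitz data through generalized directional derivatives, under other hypotheses [4]. Here we keep the hypotheses of [8] and ask: *which long-run behaviours of (1) do they actually allow?* We shall see that they allow every compact smooth flow without rest points.

The closest results known to us are the following. For games, $\dot x=d(x)$ is the best-response dynamics. Ghosh [11] found attracting periodic orbits for it in strongly monotone games, by perturbing a family of periodic orbits, and van Strien [13] found complicated Hamiltonian flows arising from it in zero-sum games. Andrade, Frongillo and Piliouras [1] proved that replicator dynamics in general matrix games approximates arbitrary flows on bounded time intervals. Bolte and Pauwels [6] showed that exact linesearch iterates need not converge in smooth convex minimization. The idea of testing a class of systems by embedding all flows into it is taken from Tao [14], who showed that some compact flows without rest points embed in no potential well. Our embedding is exact, holds for all positive times and meets no such obstruction. It is also followed by the discrete method itself, although each step strictly decreases the gap function.

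We denote by $B_\rho$ the closed ball of radius $\rho$ centred at $0$, and we put $\tau_k=t_0+\dots+t_{k-1}$. The flow of a vector field $Y$ is written $S_t$, the derivative of a function $\kappa$ along $Y$ is written $Y\kappa$, and $\omega(u)$ is the $\omega$-limit set of $u$. The *cluster set* of a sequence is the set of its cluster points.

**Definition 1.1.** A *model problem of class* $\mathcal C^r$ is a problem (*EP*) on $C=B_8$ such that

(a) $f=\max\{f_1,f_2\}\in\mathcal A$, where $f_1,f_2$ are $\mathcal C^r$ and strongly convex in $y$ for all $x\in C$;

(b) $f$ is strictly D-monotone and $0$ is the only solution;

(c) on $B_4$, the map $d$ is $\mathcal C^r$ and $\varphi(x)=\|x\|^2/2$.

A run is *regular* if it stays in $B_2$, every linesearch has a unique minimizer, $\varphi(x^k)$ is strictly decreasing, $t_k\to0$ and $\tau_k\to\infty$.

**Theorem 1.1.** *Let $2\le r\le\infty$, let $Y$ be a $\mathcal C^{r+1}$ vector field on $\mathbb R^m$, and let $K$ be a nonempty compact forward invariant set on which $Y$ does not vanish. Then there exist a model problem of class $\mathcal C^r$ in some $\mathbb R^n$, a number $\Lambda>0$ and a $\mathcal C^r$ embedding $\Phi$ of a neighbourhood of $K$ into the unit sphere, such that:*

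(*i*) $\Lambda\,d(\Phi(u))=D\Phi(u)Y(u)$ *for all $u\in K$;*

(*ii*) *for almost every $x^0\in B_2$ the run is regular, does not converge and stays bounded away from the solution;*

(*iii*) *for every $u\in K$ some regular run satisfies*

$$\big\|x^k-\rho\,\Phi(S_{\tau_k/\Lambda}(u))\big\|\to0\tag{2}$$

*with $\rho=1$, and its cluster set is $\Phi(\omega(u))$;*

(*iv*) *if $K$ has interior points, every run starting in a suitable nonempty open set satisfies (2) for some $u\in K$ and $\rho\in(1/2,2)$.*

The proof occupies Sections 2–4. Section 5 characterizes the cluster sets, and Section 6 deals with the second class of problems studied in [8].

## 2. Strictly D-Monotone Equilibrium Problems with Prescribed Directions

In this section we start from a vector field $V$ and construct a bifunction whose direction $d$ equals $V$.

**Theorem 2.1.** *Let $C$ be a ball centred at $0$ and let $V$ be a $\mathcal C^r$ diffeomorphism of $\mathbb R^n$, $r\ge2$, with inverse $W$. Suppose that*

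(a) $\langle V(x),x\rangle\le0$ *for all $x\in\mathbb R^n$;*

(b) *the functions $v\mapsto\|W(v)-x\|^2$, $x\in C$, are strongly convex with a common modulus.*

*Then there are $\mathcal C^r$ bifunctions $f_1,f_2$, strongly convex in $y$ for $x\in C$, such that $f=\max\{f_1,f_2\}$ belongs to $\mathcal A$ and is strictly D-monotone. The only solution of (EP) is $0$, and*

$$d(x)=V(x),\qquad \varphi(x)=\tfrac12\|x\|^2\qquad\text{whenever }x\in C\text{ and }x+V(x)\in C.\tag{3}$$

*Proof.* Continuity and (a) give $V(0)=0$. Write $v=y-x$ and define

$$g(x,v)=\tfrac12\|W(v)-x\|^2-\tfrac12\|x\|^2,\qquad q(v)=-\langle W(v),v\rangle,\qquad \sigma(x,v)=\langle x,v\rangle+q(v).$$

By (a), $q\ge0$. Take a smooth compactly supported function $\chi\ge0$ which equals $1$ near $C-C$, and put

$$f_1=g+\varepsilon\chi(v)\sigma^3,\qquad f_2=f_1+\varepsilon\chi(v)\sigma .$$

Both vanish at $v=0$. By (b), both are strongly convex in $y$ for all $x\in C$ if $\varepsilon>0$ is small. Hence $f=f_1+\varepsilon\chi\sigma_+$ belongs to $\mathcal A$, where $\sigma_+=\max\{\sigma,0\}$.

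The two derivatives in $\Delta f$ move the pair $(x,v)$ in the directions $(v,-v)$ and $(0,-v)$. Thus $\Delta G=\langle\nabla_xG,v\rangle$ for every differentiable function $G(x,v)$. For $x,y\in C$ we obtain

$$\Delta f=q(v)+3\varepsilon\sigma^2\|v\|^2+\varepsilon\,\Delta\sigma_+ ,\tag{4}$$

where, with $b=\langle x+\nabla q(v),v\rangle$,

$$\Delta\sigma_+=\begin{cases}\|v\|^2&\text{if }\sigma>0,\\ (\|v\|^2-b)_+-(-b)_+&\text{if }\sigma=0,\\ 0&\text{if }\sigma<0.\end{cases}$$

The three terms in (4) are nonnegative. Suppose that $v\ne0$ and that the first two vanish. Then $q(v)=\sigma=0$, so $\langle x,v\rangle=0$. Moreover $v$ minimizes $q$, so $\nabla q(v)=0$. Therefore $b=0$ and $\Delta f=\varepsilon\|v\|^2>0$. This proves strict D-monotonicity.

At $v=V(x)$ we have $W(v)=x$ and $\sigma=0$, so $\nabla_yf_1=0$ and $f=f_1=-\|x\|^2/2$. Since $f\ge f_1$ and $f_1(x,\cdot)$ is convex, the point $x+V(x)$ minimizes $f(x,\cdot)$ over $\mathbb R^n$. This proves (3) and shows that $0$ is a solution.

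Finally, let $x\in C$ be nonzero and put $v=V(x)-sx$. For small $s>0$ we have $f(x,x+v)<0$ and $\langle v,x\rangle<0$. Hence, for small $t>0$, the point $x+tv$ lies in $C$ and $f(x,x+tv)\le tf(x,x+v)<0$. So $x$ is not a solution. ■

**Example 2.1.** Take $V(x)=(-x_2,x_1,-2x_3)$ on $\mathbb R^3$. At every sufficiently small $x\ne0$ with $x_3=0$ we have

$$\varphi(x+td(x))=(1+t^2)\varphi(x)\quad(0\le t\le1),\qquad D_xf(x,y(x);d(x))=\varepsilon\|x\|^2 .$$

So $d(x)$ is not a descent direction, and the formula $D\varphi(x;v)=-D_xf(x,y(x);v)$ fails. Theorems 2.1 and 2.2 of [8] are therefore false as stated. Danskin's theorem [9] gives that formula when $\nabla_xf$ is jointly continuous, so the $\mathcal C^1$ theory is not affected.

**Remark 2.1.** The bifunction $g(x,y-x)$ is $\mathcal C^r$, strongly convex in $y$ and D-monotone. It also satisfies (3) and has $0$ as its only solution. Consequently the conclusions of Theorem 1.1 also hold for a $\mathcal C^r$ bifunction if strict D-monotonicity is weakened to D-monotonicity.

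## 3. Nearly Rotational Equilibrium Problems

We now analyse the linesearch for nonlinear versions of Example 2.1. We identify $\mathbb R^{2N}$ with $\mathbb C^N$, keeping the real scalar product.

**Definition 3.1.** A vector field $Z$ on $\mathbb C^N$ is an *$\eta$-rotation* if $\langle Z(p),p\rangle=0$ for all $p$, and the map $p\mapsto Z(p)-ip$ is supported in $B_8$ and has $\mathcal C^2$ norm at most $\eta$. Its flow, which preserves norms, is denoted by $R_t$.

Let $Z$ be an $\eta$-rotation of class $\mathcal C^r$, with $\eta\le1/2$. It is a $\frac32$-Lipschitz diffeomorphism, and $\frac12\|p\|\le\|Z(p)\|\le\frac32\|p\|$. For $x=(p,w)\in\mathbb C^N\times\mathbb R$ put

$$V(x)=(Z(p),-2w).$$

Then $\langle V(x),x\rangle=-2w^2$. Furthermore $D(Z^{-1})=-i+O(\eta)$, while $D^2(Z^{-1})$ is $O(\eta)$ and vanishes where $\|Z^{-1}\|>8$. So the Hessian of $\frac12\|Z^{-1}(\cdot)-p\|^2$ is $I+O(\eta)$, uniformly for $\|p\|\le8$.

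Hence there is $\eta_N\in(0,1/2]$ such that Theorem 2.1 applies to $V$ on $C=B_8$ whenever $\eta\le\eta_N$. Since

$$\|x+V(x)\|^2=\|x\|^2+\|Z(p)\|^2\le4\|x\|^2,\tag{5}$$

formula (3) holds on $B_4$. We have thus associated a model problem with $Z$.

**Theorem 3.1.** *Consider the model problem associated with an $\eta_N$-rotation $Z$, and let*

$$G=\{x=(p,w):\ \|x\|<2,\ p\ne0,\ w\ne0\}.$$

*There is a continuous map $\pi$ from $G$ onto $\{p:0<\|p\|<2\}$ such that the run starting at any $x^0\in G$ is regular and*

$$\big\|x^k-\big(R_{\tau_k}(\pi(x^0)),0\big)\big\|=O(e^{-\tau_k}).\tag{6}$$

*Proof.* Let $x^k=(p^k,w_k)\in G$. By (5) the whole search segment lies in $B_4$, so the linesearch minimizes the norm along it. This gives

$$t_k=\frac{2w_k^2}{\|Z(p^k)\|^2+4w_k^2}\in\big(0,\tfrac12\big),\qquad p^{k+1}=p^k+t_kZ(p^k),\qquad w_{k+1}=(1-2t_k)w_k .\tag{7}$$

We have $\|x^{k+1}\|<\|x^k\|$, $\|p^{k+1}\|\ge\|p^k\|$ and $w_{k+1}\neq0$. So the run stays in $G$.

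If $\sum t_k$ were finite, then $\prod(1-2t_k)$ would be positive and $|w_k|$ would be bounded away from zero. By (7) the same would hold for $t_k$, a contradiction. Thus $\tau_k\to\infty$. With $\theta=w_0^2/\|p^0\|^2$, formula (7) also gives

$$|w_k|\le|w_0|e^{-2\tau_k},\qquad t_k\le8\theta e^{-4\tau_k}.\tag{8}$$

In particular the run is regular.

The map $R_t$ is $e^{3|t|/2}$-Lipschitz, and Taylor's formula gives $\|p+tZ(p)-R_t(p)\|\le3t^2$ on $B_2$. Put $\bar p^{\,k}=R_{-\tau_k}(p^k)$. From (8) and $t_k<1/2$ we get

$$\|\bar p^{\,k+1}-\bar p^{\,k}\|\le3e^{3\tau_{k+1}/2}t_k^2\le24e^2\theta\,t_ke^{-5\tau_{k+1}/2}\le24e^2\theta\int_{\tau_k}^{\tau_{k+1}}e^{-5s/2}\,ds .$$

So $\bar p^{\,k}$ converges to a point $\pi(x^0)$, and

$$\|\bar p^{\,k}-\pi(x^0)\|\le75\,\theta e^{-5\tau_k/2}.\tag{9}$$

Applying $R_{\tau_k}$ and using (8), we obtain (6). Also $\|p^0\|\le\|\pi(x^0)\|\le\|x^0\|$.

Both $\bar p^{\,k}$ and $\tau_k$ depend continuously on $x^0$. By Dini's theorem $e^{-\tau_k}\to0$ locally uniformly on $G$, so (9) shows that $\pi$ is continuous.

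It remains to prove surjectivity. Let $0<\|p^*\|<2$ and let $B$ be a small closed ball centred at $p^*$. For small $w\ne0$, estimate (9) with $k=0$ shows that $p\mapsto p^*+p-\pi(p,w)$ maps $B$ into itself. Brouwer's theorem gives a point $p$ with $\pi(p,w)=p^*$. ■

## 4. Equilibrium Problems with Prescribed Dynamics

By Theorem 3.1, it is enough to place the given flow inside an $\eta$-rotation. Near a point where $Y\neq0$ there is a function $\kappa$ with $Y\kappa=1$, and $e^{i\Lambda\kappa}$ rotates uniformly along the orbits. We patch these local rotations together. The difficulty is to keep the patching error small in $\mathcal C^2$, since differentiating the phases produces powers of $\Lambda$.

**Theorem 4.1.** *Let $r$, $Y$ and $K$ be as in Theorem 1.1. There is $N$ such that, for every $\eta>0$, there exist an $\eta$-rotation $Z$ of class $\mathcal C^r$ on $\mathbb C^N$, a number $\Lambda>0$ and a $\mathcal C^r$ embedding $\Phi$ of a neighbourhood of $K$ into the unit sphere, with*

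$$\Lambda Z(\Phi(u))=D\Phi(u)Y(u),\qquad\forall u\in K.\tag{10}$$

*If $K$ has interior points, there is also a nonempty open set $O\subseteq\{1/2<\|p\|<2\}$ such that, for each $p\in O$ and a suitable $u\in K$,*

$$\big\|R_\tau(p)-\|p\|\,\Phi(S_{\tau/\Lambda}(u))\big\|\to0\qquad\text{as }\tau\to\infty.\tag{11}$$

*Proof. Step 1: oscillating functions.* By the flow box theorem and compactness, there are compactly supported functions $\beta_l\ge0$ of class $\mathcal C^\infty$ and $\kappa_l$ of class $\mathcal C^{r+1}$, $l=1,\dots,\ell$, such that

$$Y\kappa_l=1\ \text{ on }\operatorname{supp}\beta_l,\qquad \sum_l\beta_l>0\ \text{ on }K .$$

For $\varepsilon\in(0,1)$ put

$$\Lambda=\varepsilon^{-4},\qquad \zeta_l=\beta_l^8e^{i\Lambda\kappa_l},\qquad s_l=\beta_l^8+\varepsilon^8,\qquad b_l=Y\log s_l .$$

Define $A:\mathbb C^\ell\times\mathbb R^m\to\mathbb C^\ell$ by

$$A_l(z,u)=\big(b_l(u)+Y\kappa_l(u)-1\big)z_l+\varepsilon^8b_l(u)e^{i\Lambda\kappa_l(u)} .$$

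Since $Y(\beta_l^8)=b_ls_l$ and $(Y\kappa_l-1)\beta_l=0$, we have

$$Y\zeta(u)=i\Lambda\zeta(u)+A(\zeta(u),u).\tag{12}$$

Now $\log s_l=8\log\varepsilon+\lambda(\beta_l/\varepsilon)$, where $\lambda(s)=\log(1+s^8)$ has bounded derivatives of orders $1$, $2$ and $3$. Hence $\|b_l\|_{\mathcal C^2}=O(\varepsilon^{-3})$. Moreover $\|\varepsilon^8e^{i\Lambda\kappa_l}\|_{\mathcal C^2}=O(\varepsilon^8\Lambda^2)=O(1)$. On every fixed compact set we therefore have

$$\|A\|_{\mathcal C^2}=O(\varepsilon^{-3})=O(\varepsilon\Lambda).\tag{13}$$

*Step 2: coordinates independent of $\varepsilon$.* Let $N=\ell(m+2)$ and write $p=(p_*,p_0,\dots,p_m)$, with blocks in $\mathbb C^\ell$. If $p_*\ne0$, put $\hat p=p_*/\|p_*\|$ and decompose

$$p_j/\|p_*\|=a_j\hat p+\nu_j,\qquad a_j\in\mathbb R,\quad\langle\nu_j,\hat p\rangle=0,\qquad j=0,\dots,m.$$

On the open set $\Omega=\{p_*\ne0,\ a_0>0\}$ define

$$\rho=\|p\|,\qquad z=a_0\hat p,\qquad u=(a_1,\dots,a_m),\qquad \nu=(\nu_0,\dots,\nu_m).$$

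This is a diffeomorphism of $\Omega$ onto the manifold

$$\mathcal M=\{(\rho,z,u,\nu):\ \rho>0,\ z\ne0,\ \langle\nu_j,z\rangle=0\text{ for all }j\}.$$

Its inverse $P$ is obtained by rescaling to length $\rho$ the vector

$$(\hat p,\ z+\nu_0,\ u_1\hat p+\nu_1,\dots,u_m\hat p+\nu_m),\qquad \hat p=z/\|z\|.$$

In these coordinates the field $ip$ reads $(0,iz,0,i\nu)$.

*Step 3: the field $Z$.* Let $X$ be the field on $\Omega$ given in coordinates by

$$\dot\rho=0,\qquad\dot z=A(z,u),\qquad\dot u=Y(u),\qquad\dot\nu_j=-\nu_j-\frac{\langle\nu_j,A(z,u)\rangle}{\|z\|^2}\,z .$$

The last term makes these equations tangent to $\mathcal M$. The norm $\|\zeta\|$ does not depend on $\varepsilon$, so we may fix $0<c<c'$ with $2c\le\|\zeta\|\le c'-c$ on $K$. Let $Q\subset\mathcal M$ be the compact set defined by

$$\tfrac12\le\rho\le2,\qquad c\le\|z\|\le c',\qquad u\in K,\qquad\|\nu\|\le1 .$$

Fix a smooth function $\chi$ with compact support in $\Omega\cap B_8$ and equal to $1$ on $P(Q)$. Set

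$$Z(p)=ip+\Lambda^{-1}\chi(p)X(p).$$

This field is $\mathcal C^r$, and it is tangent to the spheres centred at $0$ because $\dot\rho=0$. Neither $P$ nor $\chi$ depends on $\varepsilon$. Hence (13) shows that $Z$ is an $\eta$-rotation for small $\varepsilon$. Fix such an $\varepsilon$.

On the neighbourhood $\{\zeta\ne0\}$ of $K$ define $\Phi(u)=P(1,\zeta(u),u,0)$. It is an embedding, since the coordinate $u$ is a smooth left inverse. Identity (12) gives (10).

*Step 4: attraction.* Consider an orbit of $i\Lambda p+X$ with $u(0)\in K$. Along it $\rho$ is constant, $u(t)=S_t(u(0))\in K$ and $\|\nu(t)\|=e^{-t}\|\nu(0)\|$. By (12), the deviation $\xi=z-\zeta(u)$ satisfies

$$\dot\xi_l=\big(i\Lambda-1+Y(\log s_l+\kappa_l)\big)\xi_l .$$

So $e^t|\xi_l|/(s_le^{\kappa_l})$ is constant along the orbit. It follows that $\|\xi(t)\|\le Me^{-t}\|\xi(0)\|$, with $M\ge1$ independent of the orbit.

Let $O\subset\Omega$ be the open set given by

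$$\tfrac12<\rho<2,\qquad u\in\operatorname{int}K,\qquad\|\nu\|<1,\qquad M\|\xi\|<c .$$

It contains $\Phi(\operatorname{int}K)$. Orbits starting in $O$ remain in $P(Q)$, where $i\Lambda p+X=\Lambda Z$. Along them $\xi\to0$ and $\nu\to0$, so (11) follows from the uniform continuity of $P$ on $Q$. ■

*Proof of Theorem 1.1.* Apply Theorem 4.1 with $\eta=\eta_N$, take the model problem associated with $Z$, and identify $\mathbb C^N$ with $\mathbb C^N\times\{0\}$. Statement (*i*) is (10).

Let $x^0\in G$. By (6), and since $t_k\to0$ and $\tau_k\to\infty$, the cluster set of the run is the $\omega$-limit set of $\pi(x^0)$ under $Z$. This set is invariant and lies on a sphere of positive radius, where $Z\neq0$. So it is not a single point and does not contain $0$. As $G$ has full measure in $B_2$, (*ii*) follows.

For (*iii*), start from a point of $\pi^{-1}(\Phi(u))$ and note that $R_\tau(\Phi(u))=\Phi(S_{\tau/\Lambda}(u))$ for $\tau\ge0$. For (*iv*), start from the nonempty open set $\pi^{-1}(O)$ and combine (6) with (11). ■

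**Corollary 4.1.** *Let $\Sigma$ be a closed manifold of positive dimension carrying a $\mathcal C^\infty$ flow all of whose orbits are dense. Then there is a model problem of class $\mathcal C^\infty$ such that, for a nonempty open set of starting points, the cluster set is a submanifold diffeomorphic to $\Sigma$ which contains no solution.*

*Proof.* Embed $\Sigma$ in some $\mathbb R^m$. Let $K$ be a thin closed tubular neighbourhood, with nearest point projection $\Pi$. Extend the field to a neighbourhood of $K$ by $Y(\Pi u)-(u-\Pi u)$, and then to $\mathbb R^m$ by a cutoff. The extension has no zeros on $K$, and along its orbits in $K$ the distance to $\Sigma$ decays like $e^{-t}$. Thus $K$ is forward invariant, and each $\omega(u)$ is a nonempty closed invariant subset of $\Sigma$, hence equals $\Sigma$. Apply Theorem 1.1(*iv*). ■

## 5. Equilibrium Problems with Prescribed Cluster Sets

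Theorem 1.1 realizes $\omega$-limit sets. If a finite degree of smoothness is enough, we can identify exactly the invariant sets of smooth flows that occur.

**Definition 5.1.** A nonempty compact invariant set $K$ is *chain transitive* if, for all $a,b\in K$ and $\varepsilon,T>0$, there are points $a=u_0,\dots,u_j=b$ of $K$, with $j\ge1$, and times $T_i\ge T$ such that $\|S_{T_i}(u_i)-u_{i+1}\|<\varepsilon$ for $0\le i<j$.

We use the following result of Benaïm [2, Proposition 4.1 and Theorem 5.7]. *Let $d$ be a bounded Lipschitz field on $\mathbb R^n$. If a bounded sequence satisfies $x^{k+1}=x^k+t_kd(x^k)$ with $t_k>0$, $t_k\to0$ and $\sum t_k=\infty$, then its cluster set is chain transitive for the flow of $d$.*

The description of abstract $\omega$-limit sets of continuous flows by chain recurrence is due to Franke and Selgrade [10], following Bowen. We need a differentiable version.

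**Lemma 5.1.** *Let $K$ be chain transitive for a $\mathcal C^\infty$ field $Y$ on $\mathbb R^m$, and let $1\le r<\infty$. Then, for some $D$, there is a $\mathcal C^r$ field $\hat Y$ on $\mathbb R^m\times\mathbb R^{2D+1}$ with $\hat Y(u,0)=(Y(u),0)$, which has a bounded nonconstant forward orbit with $\omega$-limit set $K\times\{0\}$.*

*Proof. Step 1: an approximate orbit with polynomially small error.* Partition $K$ into $O(\varepsilon^{-m})$ cells of diameter at most $\varepsilon$. Take a chain from $a$ to $b$ as in Definition 5.1 with $T=1$, and split its links so that all times lie in $[1,2]$. Keep $u_0$. After keeping $u_i$, keep next the last point of the chain that lies in the cell of $u_{i+1}$. The points kept after $u_0$ lie in distinct cells. We obtain a chain from $a$ to $b$ with $O(\varepsilon^{-m})$ links and errors at most $2\varepsilon$.

Choose a sequence $(a_j)$ in $K$ whose cluster set is $K$, and join $a_j$ to $a_{j+1}$ in this way, with $\varepsilon=2^{-j}$. The first $j$ chains together have $O(2^{jm})$ links. So we obtain points $u_i\in K$ and times $1=\theta_0<\theta_1<\cdots$ with

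$$\theta_{i+1}-\theta_i\in[1,2],\qquad\|S_{\theta_{i+1}-\theta_i}(u_i)-u_{i+1}\|=O(\theta_i^{-1/m}).$$

Let $\chi$ be smooth, equal to $0$ on $(-\infty,1/4]$ and to $1$ on $[3/4,\infty)$. For $t\in[\theta_i,\theta_{i+1}]$ put

$$u(t)=\big(1-\chi(t-\theta_i)\big)S_{t-\theta_i}(u_i)+\chi(t-\theta_i)S_{t-\theta_{i+1}}(u_{i+1}).$$

The two arcs in this formula lie in $K$. By Gronwall's inequality they differ by $O(t^{-1/m})$, and so do their time derivatives of each order. Thus $u$ is a smooth curve with limit set $K$, and $c(t)=\dot u(t)-Y(u(t))$ satisfies

$$c^{(j)}(t)=O(t^{-1/m}),\qquad j=0,1,2,\dots\tag{14}$$

We modify $c$ smoothly on $[1,3]$ so that it vanishes on $[1,2]$.

*Step 2: a clock.* Fix an integer $D>3rm$. For $t\ge1$ define $\gamma(t)=(s,w_1,\dots,w_D)\in\mathbb R\times\mathbb C^D$ by

$$s=t^{-1/D},\qquad w_l=s\exp(it^{l/D}).$$

This curve tends to $0$, has bounded derivatives of each order, and is an orbit of the polynomial field $H$ given by

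$$\dot s=-s^{D+1}/D,\qquad \dot w_l=(il\,s^{D-l}-s^D)\,w_l/D .$$

We claim that

$$\|\gamma(t)-\gamma(t')\|\ge\tfrac16t^{-2/D}\qquad\text{if }t,t'\ge1\text{ and }|t-t'|\ge1.\tag{15}$$

Put $a=t^{1/D}$, $b=(t')^{1/D}$ and $\delta_l=|a^l-b^l|$, so that $\delta_D\ge1$. If $\delta_1\ge1$, then $|1/a-1/b|\ge1/(2a^2)$ and (15) holds. Otherwise $b<2a$, and there is $l$ with $\delta_l<1\le\delta_{l+1}$. Since $\delta_{l+1}\le(a+b)\delta_l$, we have $\delta_l\ge1/(3a)$. Therefore

$$|w_l(t)-w_l(t')|\ge a^{-1}\sin\delta_l\ge1/(6a^2),$$

which proves the claim.

*Step 3: the error as a function of the clock.* Let $\mathcal T$ be the open set of points $\xi=(s,w)$ for which some $t>1$ satisfies

$$w_D\in(0,\infty)\,e^{it},\qquad\|\xi-\gamma(t)\|<\tfrac1{12}t^{-2/D}.$$

Two such values of $t$ differ by a multiple of $2\pi$, so they coincide by (15), applied to the smaller one. Hence $t=t(\xi)$ is a smooth function on $\mathcal T$, locally a branch of $\arg w_D$. Since $|w_D|\ge t^{-1/D}/2$, its derivatives of order $j\ge1$ are $O(t^{j/D})$.

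Take a smooth function $\chi_0$ supported in $B_{1/13}$, with $\chi_0(0)=1$. Define

$$\tilde c(\xi)=c(t)\,\chi_0\big(t^{2/D}(\xi-\gamma(t))\big),\qquad t=t(\xi),$$

on $\mathcal T$, and $\tilde c=0$ elsewhere. The support of $\tilde c$ lies in $\mathcal T\cup\{0\}$, so $\tilde c$ is smooth away from $0$. By (14) and the chain rule, its derivatives of order $j$ are $O(t^{-1/m+3j/D})$. For $0\le j\le r$ they tend to zero as $\xi\to0$, since then $t\to\infty$. Hence $\tilde c$ is $\mathcal C^r$.

The field $\hat Y(u,\xi)=(Y(u)+\tilde c(\xi),H(\xi))$ has the orbit $(u(t),\gamma(t))$, $t\ge3$, as required. ■

**Theorem 5.1.** *Let $K$ be a nonempty compact invariant set of a $\mathcal C^\infty$ field $Y$ on $\mathbb R^m$, and let $2\le r<\infty$. The following are equivalent.*

(*i*) *$K$ is chain transitive and $Y$ does not vanish on $K$.*

(*ii*) *Some model problem of class $\mathcal C^r$ has a regular run whose cluster set $\Gamma$ contains no solution, and the flow of $d$ on $\Gamma$ is topologically conjugate to the flow of $Y/\Lambda$ on $K$ for some $\Lambda>0$.*

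*Proof.* Assume (*ii*). Benaïm's theorem, applied to $d$ cut off outside $B_3$, shows that $\Gamma$ is chain transitive. The zeros of $d$ are solutions, so $\Gamma$ contains no rest point. Both properties pass to $K$ through the conjugacy.

Assume (*i*), and apply Lemma 5.1 with $r+1$ in place of $r$. The closure of the resulting orbit is compact and forward invariant, and $\hat Y$ has no zeros on it. Theorem 1.1(*iii*) gives a regular run whose cluster set is $\Phi(K\times\{0\})$, a subset of the unit sphere. By Theorem 1.1(*i*), the map $u\mapsto\Phi(u,0)$ is the required conjugacy. ■

## 6. Equilibrium Problems of Concavity Type

In [8, Section 4] strict D-monotonicity is replaced by the condition

$$f(x,y)+D_xf(x,y;y-x)\ge0,\qquad\forall x,y\in C,\tag{16}$$

and $f$ is regularized. We take the usual quadratic regularization $f(x,y)+\frac\alpha2\|y-x\|^2$ with a fixed $\alpha>0$, and denote its gap function and its direction by $\varphi_\alpha$ and $d_\alpha$. In this setting we study the equation $\dot x=d_\alpha(x)$. For smooth bifunctions its limit behaviour is rigid.

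**Theorem 6.1.** *Let $f\in\mathcal A$ be $\mathcal C^1$ and satisfy (16). Let $\Gamma$ be the $\omega$-limit set of a solution of $\dot x=d_\alpha(x)$ in $C$. Then the solutions defined on $\mathbb R$ and contained in $\Gamma$ form a flow of isometries of $\Gamma$.*

*Proof.* Put $F(x)=\nabla_yf(x,x)$. For $x,y\in C$, condition (16) shows that $t\mapsto f(x+t(y-x),y)/(1-t)$ is nondecreasing on $[0,1)$. Since $f$ is $\mathcal C^1$ and vanishes on the diagonal, the limit at $t=1$ is $\langle F(y),y-x\rangle$. Together with convexity, this gives

$$\langle F(x),y-x\rangle\le f(x,y)\le\langle F(y),y-x\rangle .$$

So $F$ is monotone on $C$.

Fix $x\in C$ and write $d=d_\alpha(x)$, $y=x+d$ and $\xi=\nabla_yf(x,y)$. By optimality, $\nu=-\xi-\alpha d$ lies in the normal cone $N_C(y)$. Danskin's formula, which is valid here, and (16) give

$$\langle\nabla\varphi_\alpha(x),d\rangle\le f(x,y)+\alpha\|d\|^2=\big[f(x,y)-\langle\xi,d\rangle\big]-\langle\nu,d\rangle .\tag{17}$$

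The bracket is nonpositive by convexity, and $\langle\nu,d\rangle\ge0$. Thus $\varphi_\alpha$ does not increase along solutions, and it is constant on $\Gamma$.

Since $d_\alpha$ is continuous, the Arzelà–Ascoli theorem provides through every point of $\Gamma$ a solution defined on $\mathbb R$ and contained in $\Gamma$. Along any such solution both terms on the right of (17) vanish. The vanishing of the bracket makes $\xi$ a subgradient of $f(x,\cdot)$ at $x$, so $\xi=F(x)$. The equality $\langle\nu,d\rangle=0$ gives $\nu\in N_C(x)$. Therefore

$$-\alpha\dot x\in F(x)+N_C(x).$$

By monotonicity, the distance between two such solutions is nonincreasing. For $t\ge0$, the time-$t$ map is thus a well-defined nonexpansive map of $\Gamma$ onto itself. A nonexpansive surjection of a compact metric space is an isometry [7, Theorem 1.6.15]. ■

This rigidity is lost when $f$ is nonsmooth only on the diagonal.

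**Theorem 6.2.** *Let $Y$ and $K$ be as in Theorem 1.1 with $r=\infty$, and let $\alpha>0$. There exist, in some dimension, a bifunction $f\in\mathcal A$ on $C=B_2$ and a smooth embedding $\Phi$ of a neighbourhood of $K$ into the unit sphere, such that:*

(*i*) *$f$ is continuous, is $\mathcal C^\infty$ for $x\ne y$, and satisfies (16) with equality;*

(*ii*) *$d_\alpha(\Phi(u))$ is a positive multiple of $D\Phi(u)Y(u)$ for every $u\in K$.*

*Proof.* Take $Z$ and $\Phi$ from Theorem 4.1, with $\eta$ small. On the unit sphere the map $p\mapsto Z(p)/\|Z(p)\|$ is $O(\eta)$-close to $p\mapsto ip$ in $\mathcal C^2$, so it is a diffeomorphism. Let $W$ be the positively homogeneous extension of degree one of its inverse. Then $\|W(v)\|=\|v\|$ and $\langle W(v),v\rangle=0$, and $D^2W=O(\eta)$ on the unit sphere. With $v=y-x$, put

$$f(x,y)=\alpha\Big(\tfrac12\|v\|-\langle W(v),x\rangle\Big).$$

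For $x\in C$ and $\|v\|=1$, the Hessian of $f(x,\cdot)/\alpha$ annihilates $v$ and equals $\frac12I+O(\eta)$ on $v^\perp$. By homogeneity $f(x,\cdot)$ is convex along every line missing $x$, and by continuity it is convex. Homogeneity also gives the directional differentiability of $f(\cdot,y)$ at $y$. So $f\in\mathcal A$.

Since $\langle W(v),v\rangle=0$, we have

$$f(x+t(y-x),y)=(1-t)f(x,y),\qquad\forall t\in[0,1],\tag{18}$$

which proves (*i*). If $\|x\|=1$, then

$$f(x,y)+\tfrac\alpha2\|v\|^2\ge\tfrac\alpha2\big(\|v\|^2-\|v\|\big)\ge-\tfrac\alpha8 .$$

Equality holds at $v=Z(x)/(2\|Z(x)\|)$, and $x+v\in C$. This vector is therefore $d_\alpha(x)$, and (*ii*) follows from (10). ■

By (18), the difference quotients of $f(\cdot,y)$ towards $y$ do not depend on $t$. So this bifunction also satisfies the interchange of limits assumed in [8, Theorem 4.2]. There is no conflict with that theorem, which allows $\alpha$ to decrease: Theorem 6.2 describes what can happen while $\alpha$ is kept fixed.
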